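\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\nub}{{\boldsymbol{\nu}}}
\newcommand{\mub}{{\boldsymbol{\mu}}}

\begin{document}
\begin{frontmatter}

\title{A Short and Constructive Proof of the Universality of Neural
Networks by Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An activation function is called a network approximate identity (nAI) if
a finite combination of its shifts and dilates is integrable. The main
theorem of Bui-Thanh's framework says that such activations are universal
for continuous functions on compact sets. We give a short proof based on
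the identity $\int_0^\infty g(wt)\,dw=t^{-1}\int_0^\infty g$. Its Riemann
sums are networks that approximate $1/t$, partial fractions turn
reciprocals into exponentials, and the Weierstrass theorem ends the
argument. The proof has several advantages. First, it uses no convolution,
Fourier transform, duality or measure theory. Second, it treats all
dimensions at once, with one hidden layer and explicit weights. Third, it
allows the combination to have mean zero. Fourth, it needs integrability
only on a half-line, where ReLU, sigmoid, softplus, GELU, SiLU and Mish are
integrable as they stand. We also show that two conditions left tacit in the
original statement cannot be omitted.
\end{abstract}

\begin{highlights}
\item The nAI theorem follows from one Riemann sum, one partial fraction
expansion and the Weierstrass theorem.
\item One hidden layer suffices in every dimension.
\item For most standard activations, the hypothesis is checked on a single
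neuron.
\end{highlights}

\end{frontmatter}

\section{Introduction}

An artificial neuron applies a fixed activation function to an affine
function of its input, and a network with one hidden layer is a linear
combination of neurons. \emph{For which activations can such networks
approximate every continuous function on a compact set?} For sigmoidal
activations, Cybenko \cite{Cybenko} gave a positive answer using the
Hahn--Banach theorem, the Riesz representation theorem and the Fourier
transform of measures. Funahashi \cite{Funahashi} discretized a Fourier
integral formula of Irie and Miyake \cite{IM}, while Hornik, Stinchcombe and
White \cite{HSW} approximated cosines and applied the Stone--Weierstrass
theorem. Bounded sigmoids without continuity were treated in
\cite{Jones,CCL}. More recently, Monico \cite{Monico} found a very elementary
argument for continuous increasing sigmoids, with three hidden layers.

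The sigmoidal shape is not essential. Integrable activations with nonzero
mean were treated by Stinchcombe and White \cite{SW}, and bounded continuous
nonconstant ones by Hornik \cite{Hornik}. In fact, a locally Riemann
integrable activation is universal unless it agrees almost everywhere with
a polynomial; see \cite{LLPS} and \cite[Section 3]{Pinkus}. That proof
mollifies the activation, differentiates with respect to the weights, and
rules out that all mollifications are polynomials. Siegel and Xu \cite{SX}
shortened it for activations of polynomial growth by means of tempered
distributions. They also obtained rates from a Fourier identity, applied to
a decaying combination of neurons.

Bui-Thanh \cite{BT} built a constructive theory on integrable combinations
of neurons. An activation that has one is called a network approximate
identity (nAI), and the main result of \cite{BT} is that nAI activations are
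universal. In one dimension \cite[Lemma 6]{BT}, the target is convolved with
the rescaled combination and the integral is replaced by a quadrature rule.
In $n$ dimensions, the kernel is an $n$-fold composition of finite
differences. Its integrability needs a separate proof, and the composition
adds layers. \emph{Can one avoid constructing a kernel altogether?}

Our objective is to show that one can, by summing over dilations instead of
translations. The starting point is the substitution
\begin{equation}\label{eq:dilation}
\int_0^\infty g(wt)\,dw=\frac1t\int_0^\infty g(s)\,ds,\qquad t>0,
\end{equation}
whose right side is a multiple of $1/t$ whatever the shape of $g$. The
contributions are: i) a proof of the nAI theorem, in every dimension and
with one hidden layer, from the Riemann integral, partial fractions and the
Weierstrass theorem; ii) a weaker, one-sided hypothesis, which replaces the
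kernel computations of \cite[Section 7]{BT} by one-line tail estimates;
iii) an explicit network with an error bound; and iv) examples showing that
two conditions used without mention in \cite{BT} cannot be omitted, namely
that the combination is nonzero and that it is locally Riemann integrable.

The universality of nAI activations also follows from \cite{Pinkus}, and
our ingredients are individually classical. The comparison of
$\sum_l g(lt)$ with $t^{-1}\int_0^\infty g$ occurs in M\"untz's formula
\cite[Section 2.11]{Titchmarsh}. The last step, through exponentials of
linear forms, is standard; see \cite{DS,Pinkus}. Reciprocals with complex
poles are used as activations in \cite{LXZ}. What appears to be new is the
use of \eqref{eq:dilation} to reduce every nAI activation to the single
function $1/t$.

Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:quad} and
\ref{sec:exp} each contain one lemma, and Section~\ref{sec:main} deduces the
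main theorem, whose proof is then complete. Section~\ref{sec:many} checks
the hypothesis for the activations of \cite{BT}, and
Section~\ref{sec:general} gives a criterion in terms of derivatives.
Section~\ref{sec:explicit} writes out the network, and
Section~\ref{sec:end} concludes.

\section{Notations}\label{sec:notation}

Vectors are in boldface, $|\cdot|$ is the Euclidean norm, and
$\|\cdot\|_\infty$ is the supremum over all points of the domain. For
$\sigma:\R\to\R$, a \emph{$\sigma$-network} on $\R^n$ is a finite sum
\[
\sum_{i=1}^k\alpha_i\,\sigma(\w^i\cdot\x+b_i),
\qquad \alpha_i,b_i\in\R,\quad \w^i\in\R^n .
\]
If $g$ is a $\sigma$-network on $\R$, then every $g$-network is a
$\sigma$-network. We call $\sigma$ \emph{universal} if, for every $n$ and
every compact $K\subset\R^n$, each continuous $f:K\to\R$ is a uniform limit
on $K$ of $\sigma$-networks. A function is \emph{locally Riemann integrable}
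on an interval if it is Riemann integrable on each compact subinterval.

The only approximation theorem we quote is that of Weierstrass: \emph{a
continuous function on a compact subset of $\R^n$ is a uniform limit of
polynomials.} For cubes, which are the domains considered in \cite{BT}, its
proof is included in that of Theorem~\ref{thm:explicit}.

\section{Dilation and quadrature on a half-line}\label{sec:quad}

We first discretize \eqref{eq:dilation}. Changing $t$ changes only the grid
on which $g$ is sampled, so uniformity in $t$ comes from the definition of
the Riemann integral.

\begin{lemma}\label{lem:reciprocal}
Let $g$ be locally Riemann integrable on $[0,\infty)$ with
$\int_0^\infty g=1$. For all $A\ge1$ and $\eta>0$ there are $h>0$ and an
integer $N\ge1$ such that
\[
\Big|\,h\sum_{l=1}^N g(lht)-\frac1t\,\Big|\le\eta
\qquad\text{for all } t\in[1,A].
\]
\end{lemma}

\begin{proof}
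Choose $L>0$ such that $|\int_0^R g-1|\le\eta/2$ for all $R\ge L$. Then
choose $N$ so that the upper and lower sums of $g$ differ by at most
$\eta/2$ on every partition of $[0,AL]$ with mesh at most $AL/N$. The same
bound holds on subintervals, since their partitions can be extended to
$[0,AL]$. Put $h=L/N$. For $t\in[1,A]$, the number $ht\sum_{l=1}^N g(lht)$
is a Riemann sum of $g$ on $[0,Lt]$ with mesh $ht\le AL/N$. It is therefore
within $\eta/2$ of $\int_0^{Lt}g$, and hence within $\eta$ of $1$. Divide
by $t\ge1$.
\end{proof}

\section{Partial fractions and exponentials}\label{sec:exp}

For an integer $m\ge2$, partial fractions give
\begin{equation}\label{eq:partial}
P_m(u):=\prod_{j=m+1}^{2m}\frac{j}{j-u}
=\sum_{j=m+1}^{2m}\frac{\gamma_j}{j-u},
\qquad
\gamma_j=j\prod_{\substack{m<i\le 2m\\ i\ne j}}\frac{i}{i-j},
\end{equation}
because the product has simple poles and vanishes at infinity.

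\begin{lemma}\label{lem:exp}
If $|u|\le m/2$, then $|\ln P_m(u)-u\ln2|\le(u^2+|u|)/m$. Consequently
$P_m(u)\to2^u$ uniformly on bounded sets as $m\to\infty$.
\end{lemma}

\begin{proof}
Let $H=\sum_{j=m+1}^{2m}1/j$. We have $|\ln(1-z)+z|\le z^2$ for
$|z|\le1/2$. Summing over $z=u/j$ gives $|\ln P_m(u)-uH|\le u^2/m$. At $u=1$
the product telescopes to $2$, so $|\ln 2-H|\le1/m$. The two bounds give
the claim.
\end{proof}

\section{An abstract theorem on universality}\label{sec:main}

\begin{definition}[Network approximate identity]\label{def:nAI}
A function $\sigma:\R\to\R$ is an nAI if some $\sigma$-network $g$ on $\R$
is locally Riemann integrable and satisfies $0<\int_\R|g|<\infty$.
\end{definition}

The wording of \cite[Definition 2]{BT} asks only that $g\in L^1(\R)$.
However, the proof there divides by $\int|g|$ and takes Riemann sums of
integrands containing $g$. Definition~\ref{def:nAI} records these two tacit
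conditions. The theorem is false if either is dropped
(Proposition~\ref{prop:tacit}).

\begin{theorem}\label{thm:main}
Suppose that some $\sigma$-network $g$ on $\R$ is locally Riemann integrable
on a half-line $[a,\infty)$ and satisfies $0<\int_a^\infty|g|<\infty$. Then
$\sigma$ is universal. In particular, every nAI is universal.
\end{theorem}

\begin{proof}
There is $b\ge a$ with $I:=\int_b^\infty g\ne0$. Otherwise $g$ would have
integral zero, hence $\inf g\le0\le\sup g$, on every compact subinterval of
$[a,\infty)$ of positive length. Then $\int_a^R|g|$ would be at most the gap
between the upper and lower sums of $g$ on any partition of $[a,R]$, and so
would vanish for all $R$. Replacing $g$ by $g(b+\cdot)/I$, we may assume
that $g$ satisfies the hypothesis of Lemma~\ref{lem:reciprocal}.

Let $K\subset\R^n$ be compact, and let $V$ be the set of uniform limits on
$K$ of $\sigma$-networks. It is a vector space, closed under uniform limits.
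Fix a linear form $u=\nub\cdot\x$. For every large $j$ we have
$1\le j-u\le2j$ on $K$, so Lemma~\ref{lem:reciprocal} with $t=j-u$ gives
$1/(j-u)\in V$. By \eqref{eq:partial}, $P_m(u)\in V$ for large $m$. By
Lemma~\ref{lem:exp}, $2^{\nub\cdot\x}\in V$.

Thus $V$ contains every polynomial in $y_1=2^{x_1},\dots,y_n=2^{x_n}$. A
continuous function of $\x\in K$ is a continuous function of $\y$ on the
compact image of $K$, so it lies in $V$ by the Weierstrass theorem.
\end{proof}

\begin{remark}
The shortest earlier constructive route known to us at this generality
starts from the identity
\[
\int_\R g(\w\cdot\x+b)\,e^{-i\xi b}\,db
=e^{i\xi\,\w\cdot\x}\int_\R g(s)\,e^{-i\xi s}\,ds;
\]
see \cite{IM} and \cite[proof of Theorem 2]{SX}. It also ends with the
Weierstrass theorem, in trigonometric form. Before that, it needs three
things: a frequency $\xi\ne0$ at which the last integral is nonzero, supplied
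in general by the Fourier uniqueness theorem; a quadrature that is uniform
over a family of possibly discontinuous integrands; and decay at both ends
of the line, which for most activations has to be produced by finite
differences. Above, a nonzero tail integral replaces the first, and Riemann
sums of one fixed function replace the second. The third is not needed. The
cost is the computation in Section~\ref{sec:exp}.

The convolution proof in \cite{BT} needs $\int_\R g\ne0$. It also needs
separate arguments for $n\ge2$ and for targets that do not vanish at the
boundary. These distinctions do not arise here.
\end{remark}

\section{Many existing activation functions have an integrable tail}
\label{sec:many}

The next two propositions cover all the families treated in
\cite[Section 7]{BT}. Their proofs are in \ref{app:proofs}.

\begin{proposition}\label{prop:many}
The hypothesis of Theorem~\ref{thm:main} holds with $a=0$ and:
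\begin{enumerate}
\item[i)] $g(t)=\sigma(1-t)$, for the rectified polynomial units (RePU,
including Heaviside and ReLU), the logistic sigmoid, softplus, GELU, SiLU,
Mish and the Gaussian;
\item[ii)] $g(t)=\sigma(2-t)-\sigma(1-t)$, for the hyperbolic tangent, the
arctangent and ELU;
\item[iii)] $g(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$, for the parametric
or leaky ReLU with slope $\lambda\ne1$ on the negative axis.
\end{enumerate}
\end{proposition}

For example, the Heaviside function gives $g=1$ on $[0,1]$ and $g=0$
beyond. When $Nh\ge1$, the network in Lemma~\ref{lem:reciprocal} is then
$h\lfloor1/(ht)\rfloor$, which is within $h$ of $1/t$.

The generalized sigmoids of \cite[Definition 3]{BT} need not be Riemann
integrable. Their universality goes back to \cite{Jones,CCL}, and it too
follows from Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sigmoid}
A bounded function with distinct limits at $-\infty$ and $+\infty$ is
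universal.
\end{proposition}

\section{A general criterion for nAI}\label{sec:general}

The criterion of \cite[Section 8]{BT} asks for a derivative that is
integrable and essentially bounded. We use a finite difference, as is done
there, but boundedness is no longer required.

\begin{theorem}\label{thm:derivative}
Let $k\ge1$ and $\sigma\in C^{k-1}(\R)$. If $\sigma^{(k-1)}$ is locally
absolutely continuous and $0<\int_\R|\sigma^{(k)}|<\infty$, then $\sigma$ is
an nAI, and hence universal.
\end{theorem}

\begin{proof}
The operator $M\varphi(t)=\int_t^{t+1}\varphi$ maps $L^1(\R)$ into
$L^1(\R)\cap C(\R)$. It is injective: if $M\varphi=0$, differentiation shows
that $\varphi$ is $1$-periodic almost everywhere, and an integrable periodic
function vanishes. Hence
\[
g(t):=\sum_{i=0}^k(-1)^{k-i}\binom ki\sigma(t+i)=M^k\sigma^{(k)}(t)
\]
is continuous, integrable and nonzero.
\end{proof}

\section{Universality with an explicit network}\label{sec:explicit}

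As in \cite{BT}, the hidden layer can be fixed in advance and the output
weights computed from samples of the target. It suffices to use Bernstein's
polynomials \cite{Bernstein} for the Weierstrass step. An affine change of
variables reduces any cube to $[0,1]^n$. Let $f$ be continuous there, with
modulus of continuity $\omega(f,\cdot)$. For an integer $d\ge1$, let
$D=\{0,\dots,d\}^n$ and define coefficients $c_\nub$ by
\begin{equation}\label{eq:bernstein}
\sum_{\nub\in D}c_\nub\,\y^\nub=
\sum_{\mub\in D}f\big(\log_2(1+\mub/d)\big)
\prod_{i=1}^n\binom d{\mu_i}(y_i-1)^{\mu_i}(2-y_i)^{d-\mu_i},
\end{equation}
where $\log_2(1+\mub/d)$ is taken componentwise.

\begin{theorem}\label{thm:explicit}
Let $g$ be a $\sigma$-network with $k$ neurons that satisfies the hypothesis
of Lemma~\ref{lem:reciprocal}. Let $U=nd$, $m\ge2U^2$ and $\eta>0$, and take
$h,N$ from that lemma with $A=2m$. Then
\[
\Phi(\x)=h\sum_{\nub\in D}\ \sum_{j=m+1}^{2m}\ \sum_{l=1}^N
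c_\nub\,\gamma_j\;g\big(lh(j-\nub\cdot\x)\big)
\]
is a $\sigma$-network with at most $k(d+1)^nmN$ neurons, and on $[0,1]^n$
\[
\|f-\Phi\|_\infty\le2\,\omega\big(f,\sqrt{n/d}\,\big)
+5^U\|f\|_\infty\Big(\frac{2^{U+2}U^2}{m}+\eta\sum_j|\gamma_j|\Big).
\]
\end{theorem}

\begin{proof}
Fix $\x\in[0,1]^n$. Let $\mu_1,\dots,\mu_n$ be independent binomial variables
with parameters $d$ and $2^{x_i}-1$, and put $\X=\log_2(1+\mub/d)$. By
\eqref{eq:bernstein}, $\sum_\nub c_\nub2^{\nub\cdot\x}=\mathbb{E}f(\X)$.
Each $\mu_i/d$ has variance at most $1/(4d)$, and $\log_2(1+\cdot)$ is
$2$-Lipschitz on $[0,1]$. Hence $\mathbb{E}|\X-\x|\le\delta:=\sqrt{n/d}$.
Subdividing the segment from $\x$ to $\X$ gives
$|f(\X)-f(\x)|\le(1+|\X-\x|/\delta)\,\omega(f,\delta)$, and so
$|\mathbb{E}f(\X)-f(\x)|\le2\omega(f,\delta)$.

For $\nub\in D$ we have $u:=\nub\cdot\x\in[0,U]$, with $U\le m/2$ and
$(u^2+u)/m\le2U^2/m\le1$. Since $|e^z-1|\le2|z|$ for $|z|\le1$,
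Lemma~\ref{lem:exp} gives $|P_m(u)-2^u|\le2^{U+2}U^2/m$. Since
$j-u\in[1,2m]$, replacing each $1/(j-u)$ in \eqref{eq:partial} by the sum in
Lemma~\ref{lem:reciprocal} adds an error of at most $\eta\sum_j|\gamma_j|$.
Finally, expanding \eqref{eq:bernstein} gives
$\sum_\nub|c_\nub|\le(2+3)^{nd}\|f\|_\infty$.
\end{proof}

\begin{remark}
Choosing $d$, then $m$, then $\eta$ meets any tolerance. The hidden layer
depends on $f$ only through bounds on $\omega(f,\cdot)$ and $\|f\|_\infty$.
The network is large and its output weights involve heavy cancellation.
Where the convolution construction applies, it is usually far more
economical.
\end{remark}

\section{Conclusions}\label{sec:end}

We have proved the nAI theorem by passing from the activation to
reciprocals and from reciprocals to exponentials. The activation enters
only through Riemann sums of one tail. For this reason the proof needs no
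smoothness, no condition on the mean, and no multivariate kernel. It would
be interesting to know whether a better choice of the poles in
\eqref{eq:partial} and of the quadrature leads to networks of competitive
size.

\appendix

\section{The tacit conditions in the definition of nAI}\label{app:tacit}

\begin{proposition}\label{prop:tacit}
If Definition~\ref{def:nAI} is weakened by omitting either $\int|g|>0$ or
local Riemann integrability, it admits activations that are not universal,
already for compactly supported targets on $[-1,1]$.
\end{proposition}

\begin{proof}
In the first case take $\sigma=g=0$. In the second, let $\sigma=g$ be the
indicator of a compact nowhere dense set of positive Lebesgue measure, so
that $0<\int g=\int|g|<\infty$. A neuron $\sigma(wx+b)$ is constant if
$w=0$, and otherwise vanishes outside a closed nowhere dense set. Every
$\sigma$-network $\Phi$ therefore equals some constant $c$ on a dense open
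subset of $[-1,1]$. For continuous $f$ it follows that
\[
\|f-\Phi\|_\infty\ge\|f-c\|_\infty\ge\tfrac12(\max f-\min f).
\]
The same holds for the essential supremum, because nonempty open sets have
positive measure. So no nonconstant $f$ can be approximated.
\end{proof}

\begin{remark}
The Monte Carlo rate $N^{-1/2}$ of \cite[Theorem 9]{BT} is a separate claim,
which we neither use nor reprove. As stated, it fails for $n\ge2$. Its
estimator combines $N$ translates of a kernel of scale $\theta=O(1/N)$. For
the compactly supported ReLU kernel, their supports have total volume
$O(N^{1-n})$. Thus, for $f\ne0$ and large $N$, the estimator vanishes at
some point where $|f|>\|f\|_\infty/2$, whatever the sample.
\end{remark}

\section{Proofs for Section \ref{sec:many}}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
All these activations are piecewise continuous, so we only need to check
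that $0<\int_0^\infty|g|<\infty$.

i) A RePU equals $s^q$ for $s\ge0$ and $0$ for $s<0$. The other activations
are, in order,
\[
\frac1{1+e^{-s}},\quad \ln(1+e^s),\quad sF(s),\quad \frac s{1+e^{-s}},\quad
s\tanh\ln(1+e^s),\quad e^{-s^2},
\]
where $F$ is the standard normal distribution function. Each is positive on
$(0,1]$. Each satisfies $|\sigma(s)|\le|s|e^{s}$ for $s\le-2$, because
$F(s)\le e^{-s^2/2}$ there, and $\ln(1+z)\le z$ and $\tanh z\le z$ for
$z\ge0$.

ii) ELU equals $s$ for $s>0$ and $\alpha(e^s-1)$ for $s\le0$. All three
activations are strictly increasing on $[0,2]$, so $g>0$ on $[0,1]$. All
satisfy $\sigma'(s)=O(s^{-2})$ as $s\to-\infty$, so $g(t)=O(t^{-2})$ as
$t\to\infty$.

iii) Here $g(t)=(1-\lambda)\max\{0,1-|t|\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sigmoid}]
Call the function $\sigma$. It is not identically zero, so constants are
$\sigma$-networks. We may therefore assume that its limits at $-\infty$ and
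$+\infty$ are $0$ and $1$. We claim that
\[
\frac1N\sum_{j=1}^N\sigma(j-Nt)\longrightarrow
r(t):=\min\{1,\max\{0,1-t\}\}
\]
uniformly on $\R$. Given $\varepsilon>0$, choose $R>0$ such that
$|\sigma(s)-\mathbf 1_{\{s>0\}}|\le\varepsilon$ for $|s|>R$. At most $2R+1$
indices satisfy $|j-Nt|\le R$, and the proportion of indices with $j>Nt$ is
within $1/N$ of $r(t)$. The error is therefore at most
$\varepsilon+\big((2R+1)(\|\sigma\|_\infty+1)+1\big)/N$, which proves the
claim. Every $r$-network is thus a uniform limit of $\sigma$-networks, and
$r$ is universal by Theorem~\ref{thm:main} with $g=r$ and $a=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Cybenko} G. Cybenko, Approximation by superpositions of a sigmoidal
function, Math. Control Signals Systems 2 (1989) 303--314.

\bibitem{Funahashi} K. Funahashi, On the approximate realization of
continuous mappings by neural networks, Neural Networks 2 (1989) 183--192.

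\bibitem{IM} B. Irie, S. Miyake, Capabilities of three-layered perceptrons,
in: IEEE International Conference on Neural Networks, vol.~1, 1988,
pp.~641--648.

\bibitem{HSW} K. Hornik, M. Stinchcombe, H. White, Multilayer feedforward
networks are universal approximators, Neural Networks 2 (1989) 359--366.

\bibitem{Jones} L. K. Jones, Constructive approximations for neural networks
by sigmoidal functions, Proc. IEEE 78 (1990) 1586--1589.

\bibitem{CCL} T. Chen, H. Chen, R.-W. Liu, A constructive proof and an
extension of Cybenko's approximation theorem, in: Computing Science and
Statistics, Springer, 1992, pp.~163--168.

\bibitem{Monico} C. Monico, An elementary proof of a universal approximation
theorem, arXiv:2406.10002 (2024).

\bibitem{SW} M. Stinchcombe, H. White, Universal approximation using
feedforward networks with non-sigmoid hidden layer activation functions, in:
International Joint Conference on Neural Networks, vol.~1, 1989,
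pp.~613--617.

\bibitem{Hornik} K. Hornik, Approximation capabilities of multilayer
feedforward networks, Neural Networks 4 (1991) 251--257.

\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken, Multilayer
feedforward networks with a nonpolynomial activation function can
approximate any function, Neural Networks 6 (1993) 861--867.

\bibitem{Pinkus} A. Pinkus, Approximation theory of the MLP model in neural
networks, Acta Numerica 8 (1999) 143--195.

\bibitem{SX} J. W. Siegel, J. Xu, Approximation rates for neural networks
with general activation functions, Neural Networks 128 (2020) 313--321;
arXiv:1904.02311.

\bibitem{BT} T. Bui-Thanh, A unified and constructive framework for the
universality of neural networks, arXiv:2112.14877 (2021). Numbering refers
to the arXiv version.

\bibitem{Titchmarsh} E. C. Titchmarsh, The Theory of the Riemann
Zeta-Function, 2nd ed., Oxford University Press, 1986.

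\bibitem{DS} P. Diaconis, M. Shahshahani, On nonlinear functions of linear
combinations, SIAM J. Sci. Statist. Comput. 5 (1984) 175--191.

\bibitem{LXZ} X. Li, Z. Xia, H. Zhang, Cauchy activation function and XNet,
arXiv:2409.19221 (2024).

\bibitem{Bernstein} S. Bernstein, D\'emonstration du th\'eor\`eme de
Weierstrass fond\'ee sur le calcul des probabilit\'es, Comm. Soc. Math.
Kharkov 13 (1912) 1--2.

\end{thebibliography}
\end{document}
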